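# The Price of Deadlines in Stochastic Processing Networks with Concurrent Resource Requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

Without deadlines, the throughputs that a stochastic processing network (SPN) can support are described by a static load condition. We ask how much of this region survives when every job has a hard but very long deadline. We use the preemptive, frame-based model of Hou and Singh, with exponential processing times and independent arrivals, where each job needs at most $k$ resources at once. The price of deadlines is the speedup needed to meet all but an arbitrarily small fraction of every requirement in the region. It is taken in the worst case over networks of all sizes, as the deadline grows relative to the mean processing times.

We show that the price is $1$ for $k\le 2$ and strictly larger than $1$ for every $k\ge3$. It is $\Theta(k)$ in general, and $\Theta(\log k)$ when every task generates a job in every frame. In particular, however long the deadline is, there are networks in which no policy delivers on time more than an $O(1/k)$ fraction of a throughput that is attainable without deadlines. Maximal scheduling matches this bound up to a constant. The same lower bound holds for Poisson arrivals without frames. The lower bounds need no complexity assumption, and they use networks whose size is exponential in the deadline.

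## I. Introduction

Stochastic processing networks [1] describe systems in which a job may occupy several resources at the same time. Their throughput is well understood. A vector of rates can be supported essentially when the mean workloads can be covered by time-sharing among compatible sets of jobs, and policies of max-weight type support the interior of this region [2], [3]. This *load condition* places no limit on how long a job waits.

Hou and Singh [4], building on the theory of real-time wireless scheduling [5], added hard deadlines to SPNs. They found exact feasibility conditions and optimal policies for one resource and for a class of two-resource systems. Their conditions are load conditions corrected by an idle-time term. For a fixed set of resources and independent arrivals, the law of large numbers makes the effect of deadlines negligible once they are long. Du and de Veciana [6] quantified this for identical processors. It is natural to hope that long deadlines are also harmless in large networks, as long as each job needs only a few resources.

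Existing guarantees for general networks do not settle this question. Tsanikidis and Ghaderi [7] compare policies with the best real-time policy. Dütting, Feldman and Molina [8] show that, with exponential processing times, one can perform a fraction $1-e^{1-e}$ of the expected work of a scheduler that knows these times. Both benchmarks are themselves subject to the deadlines. Relative to the load condition, maximal scheduling secures a fraction $1/k$ when each job needs at most $k$ resources, with an average delay that does not depend on the size of the network [9], [10]. Batching gives logarithmic delay throughout the capacity region of a switch [11]. Shah, Tse and Tsitsiklis [12] rule out low delay in general interference graphs, but only for efficient policies and under a complexity assumption.

In this paper, we determine the worst-case price of long deadlines up to a constant factor for every $k$, and we determine exactly when there is no price. We assume preemption, exponential processing times and independent arrivals.

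We first show that long deadlines are asymptotically free when $k\le2$, uniformly in the size of the network. For general $k$, any speedup larger than $k$ suffices. If all tasks are periodic, any speedup larger than $1+\ln k$ suffices. These policies are elementary.

Our main result is that they cannot be substantially improved. A speedup of $\Omega(k)$ is necessary in general, and $\Omega(\log k)$ is necessary for periodic tasks. A speedup bounded away from $1$ is necessary already for $k=3$. These bounds hold for arbitrarily long deadlines and for policies with unlimited computation. Thus the factor of order $k$ that maximal scheduling gives up must be given up by every policy that offers a delay guarantee independent of the size of the network.

The construction behind the lower bounds combines several known devices. We use lines in affine planes and sparse random sampling, as Lee, Svensson and Thiery [13] do for the hardness of set packing. The analysis is in the style of long-code tests [14]. We pair resources as in graphs that decompose into induced matchings of linear size [15]. The case $k=3$ uses the truth-setting ring from the NP-completeness proof for three-dimensional matching [16].

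Section II describes the model. Section III treats two resources per job, and Section IV gives policies for general systems. Section V presents the construction, from which Section VI derives the lower bounds. Section VII reduces the construction to three resources per job, and Section VIII concludes.

## II. System Model

We use the model of [4] with independent arrivals. There is a finite set $N$ of *tasks*, and a job of task $n$ needs all resources in a nonempty set $L(n)$ simultaneously. A *schedule* is a set of tasks whose sets $L(n)$ are pairwise disjoint. The *concurrency* of the system is $\max_n|L(n)|$.

Time consists of frames of length $T$. At the start of a frame, task $n$ generates a job with probability $r_n>0$, independently across tasks and frames. The system is *periodic* if $r_n=1$ for all $n$. A job that is unfinished at the end of its frame is lost. Processing times are independent, and the processing time $t_n$ of a job of task $n$ is exponential with rate $\lambda_n$. We choose the unit of time so that $\lambda_n\ge1$ for all $n$.

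At each instant, a policy processes the unfinished jobs of some schedule. It may preempt, randomize, and use the entire past and all parameters of the system. It learns $t_n$ only when the job completes.

**Definition 1.** The *timely-throughput* of a task is the lower limit of its average number of completed jobs per frame. A requirement vector $q=(q_n)$ is *feasible* if some policy gives every task $n$ a timely-throughput of at least $q_n$, almost surely.

**Definition 2.** A nonnegative vector $y$ *fits in time* $\tau$ if there are schedules $S_j$ and durations $\tau_j\ge0$ such that $\sum_j\tau_j\le\tau$ and $\sum_{j:n\in S_j}\tau_j\ge y_n$ for all $n$. The vector $q$ satisfies the *load condition* if $q_n\le r_n$ for all $n$ and the workloads $w_n=q_n/\lambda_n$ fit in time $T$.

If jobs could wait indefinitely, repeating this time-sharing in every frame would achieve the throughputs $q$. With deadlines, the load condition is still necessary, as in Lemma 1 of [4].

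**Lemma 1.** Under any policy and in any frame, the probability that task $n$ completes a job is $\lambda_n$ times the expected time spent on the task. If $q$ is feasible, then it satisfies the load condition. Moreover, under a policy that achieves $q$, for every $\delta>0$ some frame has at least $\sum_nq_n-\delta$ expected completions.

*Proof.* A job of task $n$ completes with intensity $\lambda_n$ while it is processed, which gives the first claim. By Fatou's lemma, the average over frames of the completion probability of task $n$ has lower limit at least $q_n$. This gives the last claim and $q_n\le r_n$. Finally, the vectors that fit in time $T$ form a compact, convex, downward-closed set. This set contains the expected times spent in each frame, and hence it contains $w$. ∎

Running the system *at speed* $s$ means allowing time $sT$ in each frame for the same jobs. The load condition always refers to the original length $T$.

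**Definition 3.** A speed $s$ is *sufficient* for a class of systems if, for every $\epsilon>0$, there is a $T_0$ with the following property. In every system of the class with $T\ge T_0$, and for every $q$ satisfying the load condition, $(1-\epsilon)q$ is feasible at speed $s$. The *price of deadlines* $s_k$ is the infimum of the sufficient speeds for systems of concurrency at most $k$. We write $s_k^{\mathrm{per}}$ for the same quantity restricted to periodic systems.

The threshold $T_0$ may depend on $k$, $s$ and $\epsilon$, but not on the size of the system. Both prices are nondecreasing in $k$, and $1\le s_k^{\mathrm{per}}\le s_k$. For the first inequality, apply Lemma 1 to $T$ periodic tasks with $\lambda_n=q_n=1$ on a single resource.

## III. Feasibility Conditions and Scheduling Policy for Two Resources per Job

In this section, we show that the load condition is asymptotically sufficient when the concurrency is at most two. By adding private resources, we may assume that $|L(n)|=2$ for all $n$. For a vector $y$, let $y(l)$ be its sum over the tasks that need resource $l$. Let $y(l,l')$ be its sum over the tasks with $L(n)=\{l,l'\}$.

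Edmonds' matching polytope theorem [17] states that $y\ge0$ fits in time $\tau$ if and only if $y(l)\le\tau$ for all $l$, and
$$\sum_{n:L(n)\subseteq U}y_n\le\tau\,\frac{|U|-1}{2}$$
for every set $U$ of resources of odd size. It is a standard observation that only small sets $U$ matter approximately. As a result, fitting is stable under small local changes.

**Lemma 2.** Let $0<\epsilon<1/2$, and let $w$ fit in time $T$. Suppose that $y\ge0$ satisfies
$$y(l)\le w(l)+\epsilon^2T,\qquad y(l,l')\le w(l,l')+\epsilon^2T\tag{1}$$
for all $l\ne l'$. Then $y$ fits in time $(1+3\epsilon)T$.

*Proof.* We have $y(l)\le(1+\epsilon^2)T$. Let $U$ have odd size $j\ge3$. If $j\le1+1/\epsilon$, summing (1) over the pairs in $U$ bounds the load inside $U$ by $(1+\epsilon^2j)T(j-1)/2$. If $j>1+1/\epsilon$, summing over the resources in $U$ bounds it by
$$(1+\epsilon^2)Tj/2\le(1+\epsilon^2)(1+\epsilon)T(j-1)/2.$$
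Both bounds are at most $(1+3\epsilon)T(j-1)/2$. ∎

Our policy works in rounds. It admits a generated job of task $n$ independently with probability $q_n/r_n$. Let $B=\lceil\epsilon^{-1}\ln(1/\epsilon)\rceil$, so that $B\le\epsilon^{-2}$. For $j=0,\dots,B-1$, let $\theta_j=e^{-\epsilon j}$, so that $\theta_j\ge\epsilon$.

In round $j$, the policy sets $y_n=1/(\lambda_n\theta_j)$ for each admitted job that is neither completed nor discarded, and $y_n=0$ otherwise. It discards every job that contributes to a violated inequality in (1). It then offers time $\epsilon/\lambda_n=\epsilon\theta_jy_n$ to each remaining job.

**Theorem 1.** Suppose that the concurrency is at most two, $0<\epsilon<1/2$, and $T\ge12\epsilon^{-8}$. If $q$ satisfies the load condition, then $(1-2\epsilon)q$ is feasible at speed $1+6\epsilon$. Hence $s_1=s_2=1$.

*Proof.* The jobs that remain in a round satisfy (1). By Lemma 2, round $j$ takes at most $\epsilon\theta_j(1+3\epsilon)T$. Since $\sum_j\epsilon\theta_j\le\epsilon/(1-e^{-\epsilon})\le1+\epsilon$, all rounds together take at most $(1+6\epsilon)T$.

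In round $j$, we have
$$y_n\le X_n:=\frac{\mathbf 1\{n\text{ is admitted and }t_n>j\epsilon/\lambda_n\}}{\lambda_n\theta_j}.$$
The variables $X_n$ are independent, with $E X_n=w_n$ and $X_n\le1/\epsilon$. Thus $\operatorname{Var}X_n\le w_n/\epsilon$.

Condition on the admission of job $n$. It contributes to three inequalities in (1), and its own term is at most $1/\epsilon\le\epsilon^2T/2$. In each of them, the sum of the other variables $X_{n'}$ has mean at most the corresponding sum of $w$, and variance at most $T/\epsilon$. By Chebyshev's inequality, each is violated with probability at most $4/(\epsilon^5T)$. The job is therefore discarded with probability at most $12B/(\epsilon^5T)\le\epsilon$.

A job that is never discarded completes unless $t_n>B\epsilon/\lambda_n$, which has probability at most $\epsilon$. So task $n$ completes a job with probability at least $(1-2\epsilon)q_n$. The frames are independent and identically distributed, and the strong law of large numbers finishes the proof. ∎

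## IV. Scheduling Policies for General Systems

We now allow any concurrency. *Maximal scheduling* always processes a schedule that is maximal, under inclusion, among the unfinished admitted jobs. The next lemma is the usual argument for such policies [9], adapted to frames.

**Lemma 3.** Let the concurrency be at most $k$, and let $\delta T>1$. Suppose that each task $n$ has an admitted job independently with probability $q'_n$, and that $\sum_{n:l\in L(n)}q'_n/\lambda_n\le H\le T$ for every resource $l$. Under maximal scheduling, an admitted job is unfinished at time $kH+\delta T$ with conditional probability at most $(1+2kT)/(\delta T-1)^2$.

*Proof.* Until the job completes, either it or a job that shares a resource with it is being processed. Its completion time is therefore at most the sum of its own processing time and those of the conflicting admitted jobs. This sum has mean at most $1+kH$ and variance at most $1+2kH$. Apply Chebyshev's inequality. ∎

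Periodic systems allow a better policy, because time can be reserved for a job that is certain to arrive.

**Theorem 2.** For every $k$, we have $s_k\le k$ and $s_k^{\mathrm{per}}\le1+\ln k$.

*Proof.* The load condition gives $\sum_{n:l\in L(n)}w_n\le T$ for every $l$. For the first bound, admit each job with probability $q_n/r_n$ and apply Lemma 3 with $H=T$. For every fixed $\delta>0$, the failure probability tends to zero as $T\to\infty$, uniformly over systems.

In a periodic system, first offer exactly $w_n\ln k$ units of time to each job. This takes at most $T\ln k$. The jobs complete independently, with probabilities
$$c_n=1-k^{-q_n}\ge(1-1/k)q_n,$$
where we used concavity and $q_n\le1$. Put $q'_n=\max\{q_n-c_n,0\}$, so that $q'_n\le q_n/k$. Admit each unfinished job with probability $q'_n/(1-c_n)$. The remaining processing times are again independent and exponential, so Lemma 3 applies with $H=T/k$. In total time $(\ln k+1+\delta)T$, task $n$ completes with probability at least $c_n+(1-o(1))q'_n\ge(1-o(1))q_n$. ∎

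A speedup can be exchanged for throughput. If $q$ satisfies the load condition for $T$ and $s\ge1$, then $q/s$ satisfies it for $T/s$. Hence $(1/k-o(1))q$ is feasible at unit speed as $T\to\infty$.

## V. A Construction of Systems with Few Large Schedules

In this section, we construct a set of tasks that is partitioned into $M$ large schedules, which we call *colors*. It has the property that a sparse random subset of the tasks contains only much smaller schedules. This would be immediate if all tasks of different colors conflicted. However, a task can conflict with at most $k$ tasks of another color, and we need $M$ to be arbitrarily large while $k$ stays fixed.

Fix a sufficiently large prime $R$ and an integer $M\ge2$. How large $R$ must be does not depend on $M$, and all constants in $O(\cdot)$ are absolute. Put
$$a=2R^6,\qquad p=1/a,\qquad m=a^{M-1}.$$

There are two kinds of resources. The first are the *ports*, which are the vectors in $\Omega=\mathbb Z_a^M$. Let $Z(x)=\{i:x_i=0\}$. Exactly $m=p|\Omega|$ ports vanish at any given coordinate.

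The second are the points of a collection $V$ of disjoint copies of the plane $\mathbb F_R^2$, where $|V|=256m/R$. Each plane $v$ has a *pattern* $u_v\in\mathbb F_R^M$. We use all patterns equally often, which is possible because $R^M$ divides $|V|$. A *line* of slope $b$ is a set $\{(y,by+z):y\in\mathbb F_R\}$ in one of the planes. Two distinct lines in the same plane are disjoint exactly when they have the same slope.

We attach lines to ports through the following experiment. Choose one of the $|V|R^2$ lines uniformly. Let $v$ be its plane and $b$ its slope, and put
$$A=\{i:u_v(i)=b\}.$$
Keep each element of $A$ independently with probability $pR$, and call the resulting set $Z$. Finally, choose $x$ uniformly among the ports with $Z(x)=Z$. The set $A$ contains each coordinate independently with probability $1/R$, and $Z$ does so with probability $p$. Hence $x$ is uniform on $\Omega$.

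Now let every port $x$ draw eight lines from the conditional distribution of the line given $x$, with all draws independent. Let $P(x)$ be the union of these lines. By the definition of the experiment,
$$\text{if }x_i=0,\text{ then every line that }x\text{ draws in a plane }v\text{ has slope }u_v(i).\tag{2}$$

It remains to define the tasks. For $i\in Z(x)$, obtain $x^i$ from $x$ by adding $a/2$ to every coordinate other than $i$. This divides the ports that vanish at $i$ into $m/2$ pairs. Each pair $\{x,x^i\}$ is a *candidate of color* $i$, and it requires the resources
$$\{x,x^i\}\cup P(x)\cup P(x^i).$$
The candidate is *clean* if no line drawn by one of its ports is also drawn by a different port that vanishes at $i$. The set $N$ of tasks consists of the clean candidates. Its concurrency is at most $16R+2$. Let $\nu=|N|/M$ be the average size of a color.

**Lemma 4.** The tasks of each color form a schedule, and the sets $P(x)$ of their ports are pairwise disjoint. With probability at least $1/3$, we have $\nu\ge m/8$.

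*Proof.* Consider two lines in the same plane, drawn by different ports of tasks of color $i$. They have the same slope by (2), and they are distinct by cleanness. So they are disjoint, which proves the first claim.

For any line $\ell$ and any color $i$, the experiment gives
$$\sum_{x:x_i=0}\Pr(\ell\mid x)=|\Omega|\Pr(\ell,\ x_i=0)\le\frac{|\Omega|\,pR}{|V|R^2}=\frac1{256}.$$
Fix one of the sixteen lines of a candidate of color $i$. The draws of all other ports are independent of it. So it is drawn by another port vanishing at $i$ with probability at most $8/256$. The candidate is therefore clean with probability at least $1/2$. By Markov's inequality, with probability at least $1/3$, at least a quarter of the $Mm/2$ candidates are clean. ∎

Next, we study arbitrary schedules. An *assignment* is a map $f:V\to\mathbb F_R$. It *satisfies* a port if each line of the port has the slope that $f$ assigns to its plane.

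For every schedule, some assignment satisfies all ports of its tasks. Indeed, lines of one task that lie in a common plane have the same slope by (2). Lines of different tasks that lie in a common plane have the same slope because they are disjoint.

For a fixed assignment $f$, define
$$\phi(x)=\Pr\bigl(b=f(v)\mid x\bigr)$$
in the experiment above. Over the random draws, the ports are satisfied independently, with probabilities $\phi(x)^8$. The following lemma shows that little of this probability lies outside the ports that vanish somewhere on a short list of coordinates.

**Lemma 5.** For every assignment $f$, there is a set $J=J(f)$ of at most $2R^2$ coordinates, not depending on the draws, such that for uniform $x\in\Omega$,
$$E[\phi^8]\le5p,\qquad E\bigl[\phi^8\,\mathbf 1\{Z(x)\cap J=\emptyset\}\bigr]=O(p/R^2).$$

*Proof.* Let $F(A)=\Pr(b=f(v)\mid A)$. The slope $b$ is uniform and independent of $v$, so $EF=1/R$. Since $0\le F\le1$, we also have $EF^2\le1/R$. The port $x$ depends on the line only through $A$, and its nonzero symbols carry no information. Hence $\phi=E[F(A)\mid Z]$.

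Let $\chi_i$ and $\psi_i$ be the indicators of $i\in A$ and $i\in Z$, normalized to have mean zero and variance one. The products $\chi_S=\prod_{i\in S}\chi_i$ form an orthonormal basis of the functions of $A$. The products $\psi_S$ do the same for $Z$. The pairs $(\chi_i,\psi_i)$ are independent over $i$, and $E[\chi_i\mid\psi_i]=\gamma\psi_i$, where $\gamma=E[\chi_i\psi_i]$ satisfies
$$\gamma^2=\frac{p(R-1)}{1-p}\le pR.$$
Writing $F=\sum_S\hat F(S)\chi_S$, we obtain $\phi=\sum_S\gamma^{|S|}\hat F(S)\psi_S$. Separate the terms with $|S|=0$, $|S|=1$ and $|S|\ge2$:
$$\phi=\frac1R+\sum_i\beta_i\bigl(\mathbf 1\{i\in Z\}-p\bigr)+h.$$
Parseval's identity gives
$$\operatorname{Var}\phi\le\frac{\gamma^2}{R}\le p,\qquad \sum_i\beta_i^2\le\frac{\operatorname{Var}\phi}{p(1-p)}\le2,\qquad Eh^2\le\frac{\gamma^4}{R}\le p^2R.\tag{3}$$

Either $\phi\le2/R$ or $\phi\le2(\phi-1/R)$. As $0\le\phi\le1$, this gives $\phi^8\le(2/R)^8+4(\phi-1/R)^2$. The first bound now follows from (3) and $R^{-8}=2p/R^2$.

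For the second bound, let $J=\{i:|\beta_i|>1/R\}$. By (3), $|J|\le2R^2$ and $\sum_{i\in J}|\beta_i|\le2R$. Put
$$g=\sum_{i\notin J}\beta_i\bigl(\mathbf 1\{i\in Z\}-p\bigr).$$
Its terms are independent and centered, so
$$Eg^4\le p\sum_{i\notin J}\beta_i^4+3(Eg^2)^2\le\frac{2p}{R^2}+3p^2.$$

If $Z\cap J=\emptyset$, the linear terms indexed by $J$ contribute at most $2pR\le1/R$ to $\phi$. In that case $\phi\le3\max\{2/R,|g|,|h|\}$. Using $\phi\le1$ again, we get
$$\phi^8\le(6/R)^8+81g^4+9h^2.$$
Each of the three terms on the right has expectation $O(p/R^2)$. ∎

We can now show that, apart from a small remainder, every schedule lies in one of a small number of small sets. We call these sets *containers*.

**Lemma 6.** The lines can be chosen so that $\nu\ge m/8$ and the following holds. There are at most $R^{2048\nu/R}$ containers, each consisting of at most $120\nu$ tasks, such that every schedule has all but at most $4104\nu/R$ of its tasks in a single container.

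*Proof.* A sum of independent indicators with mean at most $\mu$ is at least $y$ with probability at most $(e\mu/y)^y$. Fix an assignment $f$.

By Lemma 5, the expected number of satisfied ports is at most $5m$. So there are $30m$ or more with probability at most $2^{-30m}$. The expected number of satisfied ports with no zero in $J(f)$ is $O(m/R^2)$. So there are $2|V|=512m/R$ or more of these with probability at most
$$\bigl(O(1/R)\bigr)^{2|V|}\le R^{-3|V|/2}.$$
There are $R^{|V|}=\exp(256m\ln R/R)$ assignments. For large $R$, the probability that either event occurs for some assignment is less than $1/3$. By Lemma 4, we can fix an outcome in which neither event occurs for any assignment and $\nu\ge m/8$.

Given $f$, call a port *exceptional* if one of the following holds.

1. It is satisfied and has no zero in $J$.
2. It takes values in $\{0,a/2\}$ at two distinct coordinates of $J$.

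The number of ports of the second kind is at most $\binom{|J|}{2}(2p)^2|\Omega|\le8R^4pm=4m/R^2$. Hence at most $513m/R$ ports are exceptional. The container of $f$ consists of the tasks whose two ports are satisfied and not exceptional.

We claim that each port belongs to at most one task in this container. Let $\{x,x^i\}$ be such a task, of color $i$. There are $j,j'\in J$ with $x_j=0$ and $(x^i)_{j'}=0$. If $j'\ne i$, then $x_{j'}=a/2$, so $j'\ne j$ and $x$ is exceptional. Therefore $i=j'\in J$. Since $x$ is not exceptional, $i$ is the only coordinate of $J$ at which $x$ vanishes. Thus $x$ determines $i$, and hence the task. The same argument applies to $x^i$, which proves the claim. As at most $30m$ ports are satisfied, the container has at most $15m$ tasks.

Finally, take any schedule and an assignment that satisfies all its ports. Each task of the schedule outside the corresponding container has an exceptional port. Distinct tasks of a schedule have distinct ports, so there are at most $513m/R$ such tasks. Substituting $m\le8\nu$ gives the three stated bounds. ∎

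For $Y\subseteq N$, let $\alpha(Y)$ be the largest size of a schedule contained in $Y$. Put $C_0=6400$.

**Theorem 3.** For every sufficiently large prime $R$ and every $M\ge2$, there is a nonempty set of $M\nu$ tasks, of concurrency at most $16R+2$, that is partitioned into $M$ schedules and has the following property. If $Y$ contains each task independently with probability $r$, then
$$E\,\alpha(Y)\le C_0\nu/R\qquad\text{when }r\le R^{-2},\tag{4}$$
$$E\,\alpha(Y)\le C_0r\nu\qquad\text{when }r=(\ln R)/R.\tag{5}$$

*Proof.* Use the tasks and containers of Lemma 6. For each container $Q$ and each $\theta>0$,
$$E\,e^{\theta|Q\cap Y|}\le\exp\bigl(120\nu r(e^\theta-1)\bigr).$$
Bound the maximum of these exponentials by their sum, and apply Jensen's inequality. Together with Lemma 6, this gives
$$E\,\alpha(Y)\le\frac{4104\nu}{R}+\frac1\theta\left(\frac{2048\nu\ln R}{R}+120\nu r(e^\theta-1)\right).$$
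Take $\theta=\ln R$ for (4), and $\theta=1$ for (5). ∎

## VI. Lower Bounds for General Systems

In this section, we show that both bounds of Theorem 2 have the correct order. For large $k$, Bertrand's postulate provides a prime $R$ with $k/40\le R\le(k-2)/16$. We use the tasks of Theorem 3 for this prime, with $\lambda_n=1$ for all $n$. Bounded values of $k$ are absorbed into the constants, using single-resource systems.

We begin with random arrivals. The jobs that are present in a frame form a sparse random subset of the tasks, so few of them can be processed together.

**Theorem 4.** There is an absolute constant $C$ with the following property. For every $k$ and every $T_0$, there are a system of concurrency at most $k$ with $T\ge T_0$, and a vector $q\ne0$ satisfying the load condition, such that every vector $q'$ that is feasible at a speed $s\ge1$ satisfies
$$\sum_nq'_n\le\frac{Cs}{k}\sum_nq_n.$$
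Consequently, $k/C\le s_k\le k$.

*Proof.* Let $r=R^{-2}$. Set $r_n=q_n=r$ for all $n$, and $T=rM$, with $M$ large enough that $T\ge T_0$. Running each color for time $r$ verifies the load condition.

Let $Y$ be the set of tasks that generate a job in a given frame. At most $\alpha(Y)$ jobs are processed at any instant of that frame. By Lemma 1 and (4), the expected number of completions is at most
$$sT\,E\,\alpha(Y)\le\frac{C_0s}{R}\,rM\nu=\frac{C_0s}{R}\sum_nq_n.$$
The last claim of Lemma 1 gives the stated inequality. Taking $q'=(1-\epsilon)q$ gives the lower bound on $s_k$, and Theorem 2 gives the upper bound. ∎

In a periodic system, all jobs are present. The role of the random subset is then played by the jobs with long processing times.

**Theorem 5.** There is an absolute constant $c>0$ such that $c\ln k\le s_k^{\mathrm{per}}\le1+\ln k$ for all $k$.

*Proof.* Set $r_n=q_n=1$ and $T=M$. Running each color for one unit of time verifies the load condition. Let $r=(\ln R)/R$ and $\sigma=\ln(1/r)$. In a frame, let $Y=\{n:t_n>\sigma\}$. This set contains each task independently with probability $r$, and
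$$E\sum_{n\in Y}t_n=M\nu r(\sigma+1).\tag{6}$$

Suppose that $(1-\epsilon)q$ is feasible at speed $s$. By Lemma 1, some frame has at most $2\epsilon M\nu$ unfinished jobs in expectation. Since $Et_n=1$, the first claim of Lemma 1 shows that the expected unfinished work equals the expected number of unfinished jobs. The work done on $Y$ is at most $sM\alpha(Y)$. Hence (5) and (6) give
$$M\nu r(\sigma+1)-2\epsilon M\nu\le sM\,C_0r\nu.$$
If $s$ is sufficient, then for every $\epsilon>0$ this holds for all large $M$. Dividing by $M\nu r$ and letting $\epsilon\to0$ yields $s\ge(\sigma+1)/C_0=\Omega(\ln k)$. The upper bound is Theorem 2. ∎

The loss in Theorem 4 does not depend on frames. Consider an ordinary SPN, initially empty, in which jobs arrive according to independent Poisson processes and wait until they are completed. Processing times are exponential with mean one, and policies are as in Section II.

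**Theorem 6.** There is an absolute constant $C$ with the following property. For every $k$ and every $D>0$, there are a set of tasks of concurrency at most $k$ and an integer $M$ such that, when each task has arrival rate $\rho/M$ with $0<\rho<1$:

1. some policy stabilizes the network;
2. under every policy and for every $\tau$, the expected number of jobs completed by time $\tau$ with delay at most $D$ is at most $C/(\rho k)$ times the expected number of arrivals by time $\tau$.

*Proof.* Take $M\ge\max\{2,DR^2\}$. Cycling through the colors, with equal time for each, offers every task service at rate $1/M$. This stabilizes the network.

At any fixed time, consider the tasks that had an arrival in the preceding $D$ units of time. Each task is among them independently, with a common probability of at most $\rho D/M\le R^{-2}$. By (4), the expected number of jobs in service whose age is at most $D$ is at most $C_0\nu/R$. Each job in service completes with intensity one. So the expected number of completions with delay at most $D$ by time $\tau$ is at most $C_0\nu\tau/R$. The expected number of arrivals is $\rho\nu\tau$. ∎

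Thus, for $k>2C$, already at a fraction $2C/k$ of the capacity region, no delay bound that is independent of the network can be guaranteed for more than half of the jobs.

## VII. A Reduction Method for Systems with Three Resources per Job

The preceding bounds exceed $1$ only for large $k$. In this section, we transform the construction into a system of concurrency three, while retaining a loss that does not depend on the deadline.

Start with the tasks of Theorem 3, and put $d=8R$. The *original* tasks now require only their two ports. For each port $x$, add a *ring* of $2d$ new resources arranged in a cycle. Label the edges of the cycle alternately *on* and *off*.

Each edge is a type of task that requires its two endpoints. The $j$th on-type also requires the $j$th point of $P(x)$, if there is one. The first off-type also requires the port $x$. Since $|P(x)|\le d$, the on-types together require all of $P(x)$.

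For each color $i$ and each port $x$, add $d$ *ring tasks* of color $i$. They are copies of the $d$ on-types if an original task of color $i$ uses $x$, and copies of the $d$ off-types otherwise. Every task now needs at most three resources. By Lemma 4, each color is still a schedule. There are $Md|\Omega|$ ring tasks.

The rings charge a schedule for every violation of the original conflicts. In the next lemma, $\alpha$ still refers to the system of Theorem 3.

**Lemma 7.** Let $Y$ be a set of original tasks. If a schedule $S$ of the new system contains $z$ ring tasks, then
$$|S\cap Y|+2z\le2d|\Omega|+\alpha(Y).$$

*Proof.* Exactly $2d|\Omega|-2z$ ring resources are unused, so at most this many rings have an unused resource. Delete from $S\cap Y$ every task that uses the port of such a ring. This deletes at most one task per ring.

Let $x$ be a port of a remaining task. Its ring is fully used. An even cycle has exactly two perfect matchings, so $S$ contains either all on-types or all off-types of this ring. The first off-type conflicts with the task that uses $x$. Hence $S$ contains all on-types, and they occupy $P(x)$.

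It follows that the sets $P(x)$ of the ports of the remaining tasks are pairwise disjoint. These tasks therefore form a schedule of the original system, and there are at most $\alpha(Y)$ of them. ∎

**Theorem 7.** We have $s_3\ge s_3^{\mathrm{per}}>1$. Hence $s_k=1$ if and only if $k\le2$, and the same holds for $s_k^{\mathrm{per}}$.

*Proof.* Define $r$ and $\sigma$ as in the proof of Theorem 5. Fix a prime $R$ that is large enough for Theorem 3 and satisfies $\sigma+1\ge2C_0$. In the new system, set $\lambda_n=r_n=q_n=1$ and $T=M$. The colors verify the load condition.

Put $\omega=2d|\Omega|/\nu$. Since $|\Omega|=am\le8a\nu$, we have $\omega\le16ad$ for every $M$. The total number of tasks is $M\nu(1+\omega/2)$.

Suppose that $(1-\epsilon)q$ is feasible at speed $s$. As before, some frame has expected unfinished work at most $2\epsilon M\nu(1+\omega/2)$. Let $Y$ be the set of original tasks with $t_n>\sigma$ in that frame. Count work on $Y$ with weight one, and work on ring tasks with weight two. By (6), the expected weighted work done is at least
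$$M\nu\bigl(r(\sigma+1)+\omega-4\epsilon(1+\omega/2)\bigr).$$
By Lemma 7 and (5), it is at most $sM\nu(\omega+C_0r)$.

Choose $\epsilon>0$, independently of $M$, so that $4\epsilon(1+8ad)\le C_0r/2$. Comparing the two bounds gives
$$s\ge\frac{\omega+\tfrac32C_0r}{\omega+C_0r}\ge1+\frac{C_0r}{2(16ad+C_0r)}.$$
The right side exceeds $1$ and does not depend on $M$. Since $T=M$ is arbitrarily large, every sufficient speed obeys this bound. The last statement follows from Theorem 1 and monotonicity in $k$. ∎

## VIII. Conclusions

We have compared the feasibility region of real-time SPNs with the load condition, for preemptive systems with exponential processing times and independent arrivals. Long deadlines are asymptotically free, uniformly over all networks of concurrency at most $k$, exactly when $k\le2$. Their worst-case price is $\Theta(k)$ in general and $\Theta(\log k)$ for periodic tasks, and simple policies attain both orders.

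We have not optimized the constants, and the exact value of $s_3$ remains open. Our examples have size exponential in the deadline. They therefore leave open how much can be recovered when deadlines grow faster than the logarithm of the size of the network.
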